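# THE ORDER OF CONVERGENCE OF SQP WITH EXACT LINE SEARCH ON ESSENTIALLY QUADRATIC PENALTY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Augmented Lagrangian merit functions with essentially quadratic terms $|g_j|^{\rho_j}$, $1<\rho_j<2$, have been proposed as a cure for the Maratos Effect in sequential quadratic programming. We determine the order of convergence when such a function, with fixed exponents, is minimized exactly along Newton directions and stepsizes above one are allowed. At a regular minimizer of an equality constrained problem the stepsizes tend to unity. Nevertheless, if a constraint carrying the smallest exponent $\rho$ is curved along the tangent plane, the worst-case R-order is below two. For every penalty coefficient it equals the positive root of $(\rho-1)\mu^2+(5-3\rho)\mu=2$.

For a single curved constraint and $\rho\ne3/2$, we also find the order obtained from close starting points in almost every direction. It is below two and is not monotone in $\rho$: it approaches $2$ at $\rho=3/2$ and equals $\sqrt3$ at $\rho=5/3$. For $\rho=3/2$ and a single constraint of definite curvature, the order is at least two except for sequences associated with a repelling fixed point of a scalar map.

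**Key Words:** Merit functions, sequential quadratic programming, Maratos Effect, exact line search, order of convergence

## 1. Introduction

A sequential quadratic programming (SQP) method takes its directions from Newton's method and its stepsizes from a merit function, and the two need not cooperate. The globally convergent method of Han [5] minimizes the absolute value penalty function almost exactly along each direction. Maratos [9] found that this function may increase over a unit step arbitrarily near a solution. Remedies such as the differentiable merit function of Powell & Yuan [14] aim at making the unit step acceptable. Berahas, Bollapragada & Shi [2] give a recent one.

If a smooth merit function has a positive definite Hessian at its minimizer, exact minimization along the Newton direction does no harm. The point found is at least as good as the Newton point, and convergence remains quadratic. Results of this type were given for matrix equations by Benner & Byers [1] and Higham & Kim [6].

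The essentially quadratic penalties of Kort & Bertsekas [7] behave like $|g|^\rho$, $1<\rho<2$, so their second derivatives are unbounded near the feasible set. In the method of multipliers this is an advantage. Under a growth condition on the dual function the order is at least $1/(\rho-1)$; see Bertsekas [3] and Oikonomidis et al. [10]. Papadakis & Papalambros [12] brought these penalties into the SQP line search, with exponents tending to one. They argued that, for any fixed penalty coefficient, the line search function eventually becomes convex and the unit step decreases it.

A convex line search function invites accurate minimization. In this article we ask what order of convergence results. We consider equality constraints, a regular minimizer, fixed exponents, quadratically convergent directions, and a search interval with unity in its interior. If a constraint with the smallest exponent $\rho$ is curved along the tangent plane, the worst-case order is exactly

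$$\mu(\rho)=\frac{3\rho-5+\sqrt{9\rho^2-22\rho+17}}{2(\rho-1)}\in(1,2). \tag{1.1}$$

Constraint curvature therefore still lowers the order, although the Maratos Effect in its usual sense is absent.

Other results on irregular local convergence include those of Byrd [4] for projected Hessian methods, Liu, Li & Wen [8] for BFGS with exact line search, and Wu, Wang & Hu [15] for stabilized SQP. They concern specially constructed problems and directions other than the Newton SQP direction. Here the line search alone causes the loss, and it does so on every problem with the stated curvature. We know of no earlier determination of the order for these merit functions.

Section 2 describes the method and the mechanism. Section 3 proves Eq. (1.1). Section 4 treats typical starting points for a single constraint, where $\rho=3/2$ turns out to be exceptional. Section 5 gives examples.

## 2. Motivation

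We study the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{2.1}$$

where $g:\mathbb R^n\to\mathbb R^p$ and $1\le p<n$. The local analysis and both examples in [12] also treat the constraints as equalities. Let $L(x,\lambda)=f(x)+\lambda^Tg(x)$, and place the solution at $x^*=0$. The following assumptions hold throughout.

**(A1)** The functions $f,g$ are $C^3$ near $0$, $g(0)=0$, and $\nabla_xL(0,\lambda^*)=0$. The matrix $A=g'(0)$ has rank $p$, and $W=\nabla^2_{xx}L(0,\lambda^*)$ is positive definite on the tangent plane $T=\ker A$.

**(A2)** The symmetric matrix $B(x)$ is a $C^1$ function of $x$, and $B(0)=W$.

The Hessian of the Lagrangian at the least squares multiplier satisfies (A2). At a point $x$ near $0$, the quadratic subproblem gives a direction $d$ and a multiplier $\lambda$ through

$$B(x)d+\nabla f(x)+g'(x)^T\lambda=0,\qquad g(x)+g'(x)d=0. \tag{2.2}$$

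The merit function is that of [12],

$$m(y,\lambda)=L(y,\lambda)+cP(g(y)),\qquad P(w)=\sum_{j=1}^p\Big(\frac{|w_j|^{\rho_j}}{\rho_j}+\frac{w_j^2}{2}\Big), \tag{2.3}$$

with fixed $c>0$ and fixed $\rho_j\in(1,2)$. For a fixed $\bar\alpha\in(1,\infty)$, the iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k\in\operatorname*{argmin}_{0\le\alpha\le\bar\alpha}m(x_k+\alpha d_k,\lambda_k). \tag{2.4}$$

Put $e_k=\|x_k\|$ and $a_k=-\ln e_k$. The *order* (R-order) of a sequence converging to $0$ is $\liminf a_k^{1/k}$; see Potra [13]. A terminating sequence has infinite order. The *worst-case order* is the infimum over all sequences generated by Eq. (2.4) that converge to $0$.

The mechanism can be seen informally by minimizing $t^2/2$ subject to $y+t^2=0$, with $B=W$. Two unit steps solve this problem exactly. If the current constraint value is $w$, the stepsize $1+\delta$ gives

$$t_+=-\delta t,\qquad w_+=-\delta w+(1+\delta)^2t^2 .$$

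The unit step leaves a penalty of size $|t|^{2\rho}$. The choice $\delta\approx t^2/w$ removes most of it and costs about $t^6/w^2$ in the objective. The line search makes this exchange when $|w|\gg|t|^{3-\rho}$. The new error is then about $|t|^3/|w|$, which is much larger than $t^2$ if $|w|\ll|t|$. The new point is again nearly feasible, so the exchange can be repeated.

## 3. Convergence Analysis

We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ for $u\lesssim v\lesssim u$. Constants may depend on the problem and on the parameters of the method. Let

$$\rho=\min_j\rho_j,\qquad s=\rho-1,\qquad s_j=\rho_j-1,\qquad \psi_j(w)=|w_j|^{s_j}\operatorname{sign}w_j,$$

$$\ell=L+\tfrac c2\|g\|^2,\qquad H=W+cA^TA,\qquad h(x)=x^THx,\qquad K_j(x)=\tfrac12x^T\nabla^2g_j(0)x .$$

With gradients taken in the first argument, we have

$$\nabla m(y,\lambda)=\nabla\ell(y,\lambda)+c\,g'(y)^T\psi(g(y)). \tag{3.1}$$

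Consider one iteration from a small $x\ne0$, and put $e=\|x\|$, $w=g(x)$, $z=x+d$. Eq. (2.2) is equivalent to

$$B(x)z+g'(x)^T(\lambda-\lambda^*)=B(x)x-\nabla L(x,\lambda^*),\qquad g'(x)z=g'(x)x-g(x).$$

The matrix of this system is invertible at $x=0$. Each right side is a homogeneous quadratic in $x$ plus $o(e^2)$. Hence there are homogeneous quadratic maps $N,\Lambda$ with

$$z=N(x)+o(e^2),\qquad \lambda-\lambda^*=\Lambda(x)+o(e^2),\qquad AN(x)=K(x). \tag{3.2}$$

In particular $d=-x+O(e^2)$, and for small $y$,

$$\nabla\ell(y,\lambda)=Hy+A^T(\lambda-\lambda^*)+O(\|y\|^2+e^2\|y\|). \tag{3.3}$$

For $|\delta|\le1$ and $y=x+(1+\delta)d=z+\delta d$, Taylor's formula and $g'(x)d=-w$ give

$$y=-\delta x+O(e^2), \tag{3.4a}$$

$$g(y)=-\delta w+K(x)+O(|\delta|e^2+e^3), \tag{3.4b}$$

$$g'(y)d=-w+2K(x)+O(|\delta|e^2+e^3), \tag{3.4c}$$

$$\nabla\ell(y,\lambda)^Td=\delta h(x)+O(e^3). \tag{3.4d}$$

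We begin with a fixed-exponent version of the convexity property put forward in [12, Lemma 3.1].

**Lemma 3.1.** For every $c>0$ there are $\sigma>0$ and a ball about $0$ on which $m(\cdot,\lambda)$ is strongly convex with modulus $\sigma$, for all $\lambda$ near $\lambda^*$.

*Proof:* By (A1) there is $\tau>0$ for which $H+\tau A^TA$ is positive definite. The Hessian of $\ell+\frac\tau2\|g\|^2$ is therefore at least $2\sigma I$ near $(0,\lambda^*)$, for some $\sigma>0$. The rest of $m$ is $\sum_j\pi_j(g_j(y))$, where $\pi_j(t)=c|t|^{\rho_j}/\rho_j-\tau t^2/2$. Each $\pi_j$ is $C^1$ and convex near $0$, with $\pi_j'(0)=0$. Thus

$$\pi_j(g_j(y'))-\pi_j(g_j(y))\ge\pi_j'(g_j(y))\nabla g_j(y)^T(y'-y)-C|\pi_j'(g_j(y))|\,\|y'-y\|^2 .$$

On a small ball the coefficients of $\|y'-y\|^2$ sum to at most $\sigma/2$ in modulus. ●

So the stepsize in Eq. (2.4) is unique for small $x$. We denote it by $1+\delta$ and mark quantities at the new point by the subscript $+$.

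**Lemma 3.2.** For small $x\neq0$ we have $m(z,\lambda)<m(x,\lambda)$ and, for every $j$,

$$e_+\lesssim e^\rho,\qquad |\delta|\lesssim e^s, \tag{3.5}$$

$$e_+|w_j|\lesssim e^{1+2\rho/\rho_j}, \tag{3.6}$$

$$e_+^2\lesssim e^4+e^2\max_i|w_{+,i}|^{s_i}. \tag{3.7}$$

*Proof:* Apply Lemma 3.1 with $c/2$ in place of $c$. For either coefficient the gradient at $0$ is $A^T(\lambda-\lambda^*)=O(e^2)$. Hence, for some $\sigma'>0$,

$$m(y,\lambda)-f(0)\ge\sigma'\|y\|^2+\tfrac c2P(g(y))-Ce^4 .$$

Also $m(z,\lambda)-f(0)=O(e^{2\rho})$, because $z=O(e^2)$. Taking $y=x$ proves the first assertion. Taking $y=x_+$, where $m(x_+,\lambda)\le m(z,\lambda)$, gives

$$e_+\lesssim e^\rho,\qquad |w_{+,j}|\lesssim e^{2\rho/\rho_j}.$$

Since $\delta d=x_+-z$, Eq. (3.5) follows.

By Eq. (3.4b), $|\delta w_j|\lesssim e^{2\rho/\rho_j}$. Together with $e_+\lesssim|\delta|e+e^2$ and $|w_j|\lesssim e$, this gives Eq. (3.6).

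By Eq. (3.5) the stepsize is interior to $[0,\bar\alpha]$, so

$$\nabla m(x_+,\lambda)^Td=0. \tag{3.8}$$

Thus $\nabla m(x_+,\lambda)^Tx_+=\nabla m(x_+,\lambda)^Tz$. Strong convexity and Eqs. (3.1), (3.3) now yield

$$\sigma e_+^2\le[\nabla m(x_+,\lambda)-\nabla m(0,\lambda)]^Tx_+\lesssim e^2\big(e_++e^2+\|\psi(w_+)\|\big).$$

Absorbing $e^2e_+$ by Young's inequality gives Eq. (3.7). ●

Lemma 3.2 shows that the unit step decreases the merit function, that the method converges locally and superlinearly, and that $\alpha_k\to1$. Eq. (3.5) suggests the order $\rho$. However, by Eq. (3.7) a poor step leaves a relatively large violation, and by Eq. (3.6) this improves the next step.

The number $\mu$ in Eq. (1.1) is the positive root of

$$s\mu^2+(2-3s)\mu-2=0. \tag{3.9}$$

The left side equals $s^3-s^2<0$ at $1+s$ and $2-2s>0$ at $2$. Hence $\rho<\mu<2$.

**Theorem 3.3.** Under (A1) and (A2), every sequence generated by Eq. (2.4) from a sufficiently small $x_0$ converges to $0$ with order at least $\mu$. As long as $e_{k+1}\ne0$,

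$$e_{k+2}^{\,s}\,e_{k+1}^{\,2-3s}\lesssim e_k^2 . \tag{3.10}$$

*Proof:* By Eq. (3.7), either $e_{k+1}\lesssim e_k^2$, or $(e_{k+1}/e_k)^2\lesssim|g_j(x_{k+1})|^{s_j}$ for some $j$. In the first case, Eq. (3.5) bounds the left side of Eq. (3.10) by a multiple of

$$e_{k+1}^{\,1+(1-s)^2}\le e_{k+1}\lesssim e_k^2 .$$

In the second case, Eq. (3.6) and $|g_j(x_{k+1})|\lesssim e_{k+1}$ give

$$e_{k+2}(e_{k+1}/e_k)^{2/s}\lesssim e_{k+2}|g_j(x_{k+1})|^{s_j/s}\lesssim e_{k+1}^{\,2\rho/\rho_j+s_j/s}.$$

The last exponent is $3+(s_j-s)(1/s-2/\rho_j)$, which is at least $3$ because $\rho_j\ge2s$. Raising to the power $s$ proves Eq. (3.10).

We finish with the usual argument for difference inequalities [11]. Suppose the sequence does not terminate. Let $-\nu<0$ be the other root of Eq. (3.9), and put $b_k=a_{k+1}+\nu a_k$. Taking logarithms in Eq. (3.10) gives $b_{k+1}\ge\mu b_k-C$. Since $b_k\to\infty$, we obtain $\liminf b_k/\mu^k>0$. Finally, $b_k\le(1+\nu)a_{k+1}$. ●

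Next we show that curvature alone makes this bound exact.

**Theorem 3.4.** Assume (A1) and (A2), and suppose $K_j(u)\ne0$ for some $u\in T$ and some $j$ with $\rho_j=\rho$. Then there is a nonzero $\bar t\in T$ such that, for every sufficiently small $\varepsilon>0$, Eq. (2.4) generates a sequence with

$$x_k=(-1)^k\varepsilon^{\mu^k}\big(\bar t+o(1)\big),\qquad \alpha_k-1=\varepsilon^{(\mu-1)\mu^k}\big(1+o(1)\big).$$

The worst-case order is therefore exactly $\mu$, for every $c>0$.

*Proof:* Let $\psi^0$ be $\psi$ with the components having $\rho_j>\rho$ set to zero. The functions $h(t)$ and $\psi^0(K(t))^TK(t)$ are positive at $u$ and homogeneous of degrees $2$ and $2\rho$. So a positive multiple $\bar t$ of $u$ satisfies

$$h(\bar t)=c\,\psi^0(\bar v)^T\bar v,\qquad \bar v=K(\bar t). \tag{3.11}$$

Let $\Pi$ be the orthogonal projection on $T$. The map $x\mapsto(\Pi x,g(x))$ is a diffeomorphism near $0$. Put $\varepsilon_k=\varepsilon^{\mu^k}$. Given points $\zeta_k=(t_k,v_k,D_k)\in T\times\mathbb R^p\times\mathbb R$ within unit distance of $\bar\zeta=(\bar t,\bar v,1)$, define $x_k$ and $\delta_k$ by

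$$\Pi x_k=(-1)^k\varepsilon_kt_k,\qquad g(x_k)=\varepsilon_k^{3-\mu}v_k,\qquad \delta_k=\varepsilon_k^{\mu-1}D_k .$$

Then $x_k=(-1)^k\varepsilon_kt_k+O(\varepsilon_k^{3-\mu})$. Let $d_k,\lambda_k$ solve Eq. (2.2) at $x_k$, put $y_k=x_k+(1+\delta_k)d_k$, and define

$$E_k=\begin{pmatrix}(-1)^{k+1}\varepsilon_k^{-\mu}\,\Pi(y_k-x_{k+1})\\[2pt] \varepsilon_k^{-2}\,[g(y_k)-g(x_{k+1})]\\[2pt] \varepsilon_k^{-\mu-1}\,[\nabla\ell(y_k,\lambda_k)^Td_k+c\,\psi(g(x_{k+1}))^Tg'(y_k)d_k]\end{pmatrix}.$$

If $E_k=0$, then $y_k=x_{k+1}$ and Eq. (3.8) holds. By Lemma 3.1, $1+\delta_k$ is then the stepsize of Eq. (2.4). It suffices to solve all the equations $E_k=0$ with $\zeta_k\to\bar\zeta$.

We have $1<\mu<2$, and hence $\mu(3-\mu)>2$. Eq. (3.9) gives $s\mu(3-\mu)+(3-\mu)=\mu+1$. Substitution in Eqs. (3.4) therefore yields, for some $\eta>0$,

$$E_k=\begin{pmatrix}D_kt_k-t_{k+1}\\ K(t_k)-D_kv_k\\ D_kh(t_k)-c\,\psi^0(v_{k+1})^Tv_k\end{pmatrix}+O(\varepsilon_k^{2\eta}). \tag{3.12}$$

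The components of $\psi$ with $\rho_j>\rho$ carry an extra positive power of $\varepsilon_k$ and belong to the remainder.

Now restrict the unknowns to the set

$$\mathcal Z=\{(\zeta_k)_{k\ge0}:\ \|\zeta_k-\bar\zeta\|\le\varepsilon_k^\eta\ \text{ for all }k\}.$$

The following estimates are uniform on $\mathcal Z$ and in $k$, as $\varepsilon\to0$. First, $\zeta_{k+1}-\bar\zeta=o(\varepsilon_k^\eta)$. Second,

$$[\psi^0(v_{k+1})-\psi^0(\bar v)]^Tv_k=o(\varepsilon_k^\eta).$$

Indeed, if $\bar v_j\ne0$, then $\psi^0_j$ is Lipschitz near $\bar v$. If $\bar v_j=0$, then $|v_{k,j}|\le\varepsilon_k^\eta$ and $\psi_j^0(v_{k+1})=o(1)$. By Eqs. (3.11) and (3.12), it follows that

$$E_k=J(\zeta_k-\bar\zeta)+o(\varepsilon_k^\eta), \tag{3.13}$$

where $J$ is the Jacobian at $\bar\zeta$ of

$$(t,v,D)\mapsto\big(Dt,\ K(t)-Dv,\ Dh(t)-c\,\psi^0(\bar v)^Tv\big).$$

If $(\dot t,\dot v,\dot D)\in\ker J$, the first two rows give $\dot t=-\dot D\bar t$ and $\dot v=-3\dot D\bar v$. By Eq. (3.11), the third gives $2\dot Dh(\bar t)=0$. Hence $J$ is invertible.

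For small $\varepsilon$, Eq. (3.13) shows that $(\zeta_k)\mapsto(\zeta_k-J^{-1}E_k)$ maps the convex set $\mathcal Z$ into itself. In the product topology $\mathcal Z$ is compact and this map is continuous. The Schauder–Tychonoff theorem provides a fixed point, at which every $E_k$ vanishes. ●

## 4. Typical Sequences for a Single Constraint

Theorem 3.4 does not say whether ordinary starting points are affected. We now show that they are when $p=1$, $\rho\neq3/2$, and $K$ does not vanish identically on $T$. Throughout this section $p=1$. Let

$$\chi(\theta)=\theta^2-\Big(6s-5+\frac4s\Big)\theta+\frac4s ,$$

and define

$$\omega(\rho)=\begin{cases}\sqrt{6\rho-5}, & 1<\rho\le3/2,\\ \sqrt{\text{larger root of }\chi}, & 3/2\le\rho\le5/3,\\ \mu(\rho), & 5/3\le\rho<2.\end{cases} \tag{4.1}$$

The formulas agree at the junctions, where $\omega(3/2)=2$ and $\omega(5/3)=\sqrt3$.

We first need two-sided estimates for one step. Put $\gamma=-g'(x_+)d$. By Eqs. (3.4c) and (3.5), $\gamma=w-2K(x)+o(e^2)$.

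**Lemma 4.1.** For every $\kappa>0$ there is $\epsilon_0>0$ such that, for small $x\ne0$ with $|K(x)|\ge\kappa e^2$ and $|w|\le\epsilon_0e$,

$$|w_+|\asymp\min\{e^2,(e^2/|\gamma|)^{2/s}\},\qquad e_+\asymp e^2+\min\{e^{2s-1}|\gamma|,\ e^3/|\gamma|\}. \tag{4.2}$$

The constants may depend on $\kappa$, and $1/0$ is read as $\infty$.

*Proof:* For small $\epsilon_0$ the direction of $x$ is close to $T$, so $h(x)\asymp e^2$. Eqs. (3.8) and (3.4d) give

$$\delta=c\,\psi(w_+)\gamma/h(x)+O(e). \tag{4.3}$$

Eq. (3.4b) gives $w_+=-\delta\gamma+K(x)+o(e^2)$. Eliminating $\delta$, we obtain

$$w_++c\,\psi(w_+)\gamma^2/h(x)=K(x)+O(e|\gamma|)+o(e^2).$$

Since $|\gamma|\le2\epsilon_0e$, the right side has modulus $\asymp e^2$ for small $\epsilon_0$. The terms on the left have the same sign. This proves the first estimate, with constants that remain valid when $\epsilon_0$ is reduced.

Let $S$ be the second minimum in Eq. (4.2). Then $|w_+|^s|\gamma|/e\asymp S$, so Eqs. (4.3) and (3.4a) give $e_++e^2\asymp S+e^2$. It remains to show $e_+\gtrsim e^2$. If $|\gamma|\le e^{2-s}$, then $e_+\gtrsim|w_+|\asymp e^2$. Otherwise $S=e^3/|\gamma|\ge e^2/(2\epsilon_0)$, and the claim follows for small $\epsilon_0$. ●

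We measure the nearness of $x$ to the constraint by

$$r=\ln|w|/\ln e,\qquad \hat r=\min\{r,2\}.$$

For $1\le\hat r\le3-2s$, define

$$\begin{aligned}q(r)&=3-r, & F(r)&=\frac{2(2-r)}{s(3-r)} &&\text{if } r\le2-s,\\ q(r)&=\hat r+2s-1, & F(r)&=\frac{2}{q(r)} &&\text{if } r\ge2-s.\end{aligned} \tag{4.4}$$

Suppose that Lemma 4.1 applies, that $\hat r$ is in this range, and that $|w|/e^2$ is either sufficiently large or sufficiently small. Then $|\gamma|\asymp e^{\hat r}$. With $a=-\ln e$, Eq. (4.2) becomes

$$a_+=q(r)\,a+O(1),\qquad r_+=F(r)+O(1/a). \tag{4.5}$$

The order is thus governed by the scalar map $F$. By Eq. (3.9), $F$ has the fixed point $r^*=3-\mu\in(1,2-s)$, and $q(r^*)=\mu$.

**Lemma 4.2.** Let $1/2\le s<1$, $R=3-2s$, and $G=F\circ F$ on $[1,R]$.

(a) If $r_k\in[1,R]$ and $r_{k+1}=F(r_k)+o(1)$, then every limit point of $(r_k)$ is a fixed point of $G$.

(b) If $s\ge2/3$, every fixed point $r$ of $G$ satisfies $q(r)q(F(r))=\mu^2$.

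(c) If $s<2/3$, the fixed points of $G$ are $r^*$ and the points of a single two-cycle of $F$. This cycle has exactly one point in $[2-s,R]$ and satisfies $q(r)q(F(r))=\omega^2$. Moreover, $G(2-s)>2-s$.

*Proof:* The function $F$ is continuous and strictly decreasing. It maps $[1,R]$ onto $[1,1/s]\subset[1,R]$. So $G$ is increasing, and $r^*$ is the only fixed point of $F$.

For (a), suppose that $r$ is a limit point of the terms of one parity and that $G(r)>r$. Choose $r'\in(r,G(r))$, so that $G(r')>r'$. For large $k$, the inequality $r_k\ge r'$ implies $r_{k+2}\ge r'$. We also have $r_{k+2}\ge r'$ whenever $k$ is large and $r_k$ is close to $r$. Thus all late terms of that parity are at least $r'$, a contradiction. The case $G(r)<r$ is symmetric.

For (b) and (c) we list the two-cycles. The first branch of $F$ is a Möbius map whose matrix has trace $3s-2$. It can have a two-cycle only if it is an involution, that is, only if $s=2/3$. In that case $q(r)q(F(r))=3=\mu^2$ on every such cycle.

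Any other two-cycle has a point $r\in[2-s,R]$. For $r$ in this interval we have $F(r)\le2/(1+s)<2-s$, and substitution gives

$$\theta:=q(r)q(F(r))=3r+6s-5\in[1+3s,4],\qquad G(r)-r=-\frac{\chi(\theta)}{3\theta}.$$

The convex quadratic $\chi$ satisfies

$$\chi(1+3s)=3(3s-2)(1-s),\qquad \chi'(1+3s)=7-\frac4s,\qquad \chi(4)=\frac{12(2s-1)(1-s)}{s}.$$

For $s\ge2/3$ it has no root in $[1+3s,4]$, except $\theta=3$ when $s=2/3$. For $s<2/3$ it is negative at the left end and has exactly one root in the interval, its larger one. ●

The value of $\chi(4)$, with Eq. (4.1), also shows that $\omega(\rho)<2$ whenever $\rho\ne3/2$.

**Theorem 4.3.** Assume (A1) and (A2), with $p=1$, $K\not\equiv0$ on $T$, and $\rho\ne3/2$. Let $u$ be any unit vector outside the zero set of a certain nonzero homogeneous polynomial. For all sufficiently small $\varepsilon>0$, depending on $u$, the sequence started at $x_0=\varepsilon u$ satisfies

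$$\lim_{k\to\infty}a_k^{1/k}=\omega(\rho)<2 .$$

*Proof:* We first examine the initial step. Let $Au\ne0$. Eq. (3.6) gives $e_1=O(\varepsilon^2)$, so $\delta=O(\varepsilon)$. Since $\gamma=\varepsilon Au+O(\varepsilon^2)$, Eqs. (3.8), (3.2) and (3.3) give

$$c\,\psi(w_1)\,Au=-u^THx_1-\varepsilon^2\Lambda(u)Au+o(\varepsilon^2), \tag{4.6}$$

where $w_1=g(x_1)$. Hence $w_1=O(\varepsilon^{2/s})$, and so $Ax_1=o(\varepsilon^2)$. Apply $A$ to $x_1=\varepsilon^2N(u)-\delta\varepsilon u+o(\varepsilon^2)$ to obtain $\delta=\varepsilon K(u)/Au+o(\varepsilon)$. With Eq. (4.6), this yields

$$\frac{x_1}{\varepsilon^2}\to\frac{\xi(u)}{Au},\qquad \frac{c\,\psi(w_1)}{\varepsilon^2}\to-\frac{\beta(u)}{(Au)^2},$$

where

$$\xi(u)=(Au)N(u)-K(u)u,\qquad \beta(u)=u^TH\xi(u)+(Au)^2\Lambda(u).$$

On $T$ we have $K(\xi(u))=K(u)^3$ and $\beta(u)=-K(u)h(u)$. The homogeneous polynomial $(Au)K(\xi(u))\beta(u)$ is therefore not identically zero. Fix $u$ outside its zero set. Then $e_1\asymp\varepsilon^2$ and $|w_1|\asymp\varepsilon^{2/s}$. For some $\kappa>0$ and $\varepsilon\to0$, it follows that

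$$r_1\to1/s,\qquad |K(x_1)|\ge2\kappa e_1^2 .$$

Next we choose a closed set $I$ that will contain all later $r_k$.

- If $s<1/2$, then $F$ has the constant value $2/(2s+1)\in(1,2-s)$ on $[2,\infty)$, and it maps this value to $8/(6s+1)>2$. Let $I$ be the union of a small closed neighborhood of $2/(2s+1)$ and a ray $[r',\infty)$, where $2<r'<\min\{1/s,\,8/(6s+1)\}$.
- If $s>1/2$, then $1/s<R<2$. Let $I=[r',r'']$, where $1/s<r''<R$ and $1<r'<F(r'')$.

In both cases the interior of $I$ contains $1/s$ and the compact set $F(I)$. Also, $I$ has positive distance from $1$ and $2$, and $q\le2-\eta$ on $I$ for some $\eta>0$.

We claim that, for small $\varepsilon$, we have $r_k\in I$ and $|K(x_k)|\ge\kappa e_k^2$ for all $k\ge1$. If this holds up to index $k$, then Eq. (4.5) applies to those steps and gives $r_{k+1}\in I$. By Eq. (3.4a), the angle between the lines spanned by $x_i$ and $x_{i+1}$ is $O(e_i^2/e_{i+1})=O(e_i^\eta)$ for $1\le i\le k$. By Eq. (3.5), the sum of these angles tends to zero with $\varepsilon$, uniformly in $k$. Hence $|K(x_{k+1})|\ge\kappa e_{k+1}^2$, which proves the claim.

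We now have

$$a_{k+2}/a_k=q(r_k)q(F(r_k))+o(1).$$

As $a_{k+1}/a_k$ is bounded above and below, it suffices to show that this tends to $\omega^2$ along odd $k$.

- If $s<1/2$, the odd terms $r_k$ stay in $[r',\infty)$. There the product equals $6s+1=\omega^2$.
- If $1/2<s<2/3$, then $1/s>2-s$ and $G(2-s)>2-s$. For small $\varepsilon$ the odd terms therefore stay in $[2-s,R]$, and Lemma 4.2(a),(c) applies.
- If $s\ge2/3$, Lemma 4.2(a),(b) applies. ●

The junction at $\rho=5/3$ is a period doubling. We have $F'(r^*)=-2/(s\mu^2)$, which passes through $-1$ there. For larger exponents the worst-case behavior attracts typical sequences. For smaller ones, steps that nearly restore feasibility alternate with steps that leave a violation of size $e_k^2$.

At $\rho=3/2$ the two-cycle is $\{1,2\}$, and both of its steps are quadratic. The fixed point $r^*=(7-\sqrt{17})/2$ is repelling.

**Theorem 4.4.** Assume (A1) and (A2), with $p=1$, $K$ definite on $T$, and $\rho=3/2$. Every generated sequence converging to $0$ has order at least two, unless $r_k\to r^*$, in which case its order is $\mu$. For each small $\eta>0$, the order is exactly two from all sufficiently small $x_0$ with $1+\eta\le r_0\le2-\eta$ and $|r_0-r^*|\ge\eta$.

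*Proof:* By definiteness, Lemma 4.1 applies with one fixed $\kappa$ whenever $x$ and $|w|/e$ are small. Put $X=\ln(e/|w|)$ and $Y=\ln(|w|/e^2)$. When both are large we have $|\gamma|\asymp|w|$, and Eq. (4.2) reads

$$X_+=\max\{Y,\,2Y-X\}+O(1),\qquad Y_+=2X+O(1).$$

For a large constant $M$, the region $\Omega=\{X\ge2M,\ Y\ge3M\}$ near $0$ is therefore invariant.

Outside $\Omega$ we have $e_+\lesssim e^2$. If $X<2M$, this follows from Eq. (3.6). Otherwise $|\gamma|\lesssim e^2$, and it follows from Eq. (4.2). So a sequence that never enters $\Omega$ converges quadratically.

In $\Omega$, Eq. (4.5) holds with $r\in[1,2]$. By Lemma 4.2, all limit points of $(r_k)$ lie in $\{1,r^*,2\}$. Consequently $r_{k+2}-r_k\to0$, and the even and odd subsequences both converge. Either $r_k\to r^*$ and $a_{k+1}/a_k\to\mu$, or the limits are $1$ and $2$ and $a_{k+1}/a_k\to2$.

Finally, Lemma 4.2(c) gives $G(r)>r$ on $(r^*,2)$. Applying the decreasing map $F$ gives $G(r)<r$ on $(1,r^*)$. The starting points in the last assertion lie in $\Omega$. If they are small enough, monotonicity of $G$ keeps the even terms outside $(r^*-\eta,r^*+\eta)$, which excludes the first alternative. ●

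## 5. Examples and Values of the Orders

The test problems used in [12] are that of Maratos,

$$\text{minimize } x_1^2+x_2^2\quad\text{subject to }(x_1+1)^2+x_2^2-4=0,$$

and that of Powell,

$$\text{minimize } 10(x_1^2+x_2^2-1)-x_1\quad\text{subject to } x_1^2+x_2^2-1=0 .$$

Both have the solution $(1,0)^T$, with multipliers $-1/2$ and $-19/2$ respectively. In each case $W=I$ and $K(u)=\|u\|^2$. After a translation, all our theorems apply to both problems, for every $c>0$ and every $B$ satisfying (A2). Table 1 lists the orders, evaluated from Eqs. (1.1) and (4.1).

**TABLE 1.** Orders of convergence with exact line search. Unit steps give order at least 2.

| $\rho$ | 1.1 | 1.25 | 1.4 | 3/2 | 1.6 | 5/3 | 1.8 | 1.9 |
|---|---|---|---|---|---|---|---|---|
| Worst case, $\mu$ | 1.105 | 1.275 | 1.449 | 1.562 | 1.667 | 1.732 | 1.851 | 1.929 |
| Typical, $\omega$ | 1.265 | 1.581 | 1.844 | 2\* | 1.775 | 1.732 | 1.851 | 1.929 |

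\* In the sense of Theorem 4.4.

The proofs also indicate two ways to avoid the loss. One is to accept the unit step whenever it decreases the merit function, which by Lemma 3.2 always happens near the solution. The other keeps the exact search but replaces $|t|^{\rho_j}/\rho_j$ by $t^2\ln(1/|t|)$ near zero. The proof of Lemma 3.1 is unchanged, so no threshold on $c$ is needed. The comparison with the unit step in Lemma 3.2 then gives $e_+\lesssim e^2\sqrt{\ln(1/e)}$, and the order is at least two.

## 6. Conclusion

With fixed exponents, an essentially quadratic merit function drives the exact stepsizes to unity near a regular solution, but too slowly to preserve the order of Newton's method. When a constraint with the smallest exponent is curved along the tangent plane, the worst-case order is $\mu(\rho)$, whatever the dimension, the number of constraints and the penalty coefficient. For a single curved constraint, typical close starting points give an order below two for every $\rho\ne3/2$. Both orders tend to one as $\rho\to1$, the limit in which the multiplier method becomes fastest.

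Several questions remain open. For $\rho=3/2$ we have not proved that the starting points with $r_k\to r^*$ form a null set. We have not found the typical order for several curved constraints. Our results also do not cover one-sided penalties for inequalities, searches confined to $\alpha\le1$, or the varying exponents and Goldstein search of [12].
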